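# The Cost of Removing Recurrent Nonlinearity: Exact Approximation Exponents for Stacked Linear Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much approximation power a recurrent neural network (RNN) loses when its nonlinearity is moved out of the recurrence. We consider $L$ layers of linear recurrences with $m$ states each, joined by arbitrary continuous pointwise maps, in continuous time. On bounded inputs, we prove that such networks approximate a single recurrent tanh neuron with optimal uniform error

$$m^{-((L-1)2^L+1)+o(1)}.$$

The upper bound holds for every smooth stable system, uniformly in time, and uses stable diagonal recurrences. The lower bound holds for almost every tanh RNN and assumes nothing about weights, stability or precision. For inputs with $s$ bounded derivatives and at least three channels and neurons, the generic exponent is $((s+1)L-1)2^L+1$. We also obtain a strict depth hierarchy and a polynomial lower bound for gated diagonal recurrences of any fixed depth.

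## 1 Introduction

A classical RNN applies its activation inside the feedback loop. Deep state-space models (Gu et al., 2022) keep every feedback loop linear and place the nonlinearities between layers, which allows parallel evaluation in time. It is natural to ask what this design gives up.

Anonymous, in *The effects of nonlinearity on approximation capacity of recurrent neural networks*, asks whether recurrent nonlinearity substantially changes the capacity and speed of approximation. That paper uses the continuous-time framework of Li et al. (2021; 2022), and its answer is largely negative. On linear targets, nonlinear RNNs recover the known linear rates and, under a stability hypothesis, inherit the same restriction on memory. Universality theorems for linear recurrences with pointwise nonlinearities (Wang & Xue, 2023; Orvieto et al., 2024) also suggest that recurrent nonlinearity is dispensable.

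In this paper we reverse the comparison. We fix a nonlinear RNN as the target and allow the model any nonlinearity outside its recurrences. We then ask how many linear states are needed for accuracy $\delta$. The answer is $\delta^{-1/r+o(1)}$, where

$$r=r(L,s):=\big((s+1)L-1\big)2^L+1, \tag{1}$$

$L$ is the depth, and $s$ is the number of bounded derivatives of the input.

| Depth $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Bounded inputs, $r(L,0)$ | 1 | 5 | 17 | 49 |
| Bounded first derivative, $r(L,1)$ | 3 | 13 | 41 | 113 |

Thus one nonlinear neuron with exponentially decaying memory costs polynomially many linear states at every fixed depth. The degree of this polynomial falls very quickly as layers are added.

Our main contributions are:

1. A direct theorem: every smooth stable system is approximated at rate $m^{-r+\epsilon}$ (Theorem 4.1).
2. An inverse theorem: a rate faster than $m^{-r}$ forces certain iterated Lie brackets of the target to be invisible at its output (Theorem 4.2).
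3. The exact exponent for one tanh neuron and for generic tanh RNNs in a standard stable class (Theorem 4.3). This has two consequences.
   - Diagonal gating does not remove the polynomial cost (Corollary 4.1).
   - Depth $L+1$ and width one can require polynomial width at depth $L$ (Corollary 4.2).

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the results and explains the arguments. Complete proofs are in Appendix A.

## 2 Related work

Li et al. (2021; 2022) prove direct and inverse approximation theorems for linear RNNs and linear targets. Anonymous and Wang et al. (2024) extend the inverse theory to nonlinear RNNs. The obstruction in these works is slowly decaying memory. The obstruction studied here is present even when memory decays exponentially.

The density of linear dynamics with nonlinear readouts among fading-memory operators goes back to Boyd & Chua (1985). Wang & Xue (2023) and Orvieto et al. (2024) prove versions for state-space models. Limitations of these models have been derived from circuit complexity (Merrill et al., 2024; 2026) and communication complexity (Zubić et al., 2026). Those arguments concern discrete tasks and restrict numerical precision, and the circuit separations rest on complexity conjectures. Our lower bound needs neither assumption.

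The closest work is Heo et al. (2026), which builds on the cascade decompositions of Krener (1977). For systems affine in the state, it relates depth to the derived series of a Lie algebra. It obtains local error $O(\tau^{2^L})$ on a short window of length $\tau$, and an error lower bound for one layer. It does not determine the error as a function of width. Applying the local estimate on $m$ windows suggests the exponent $2^L-1$. We show that the true exponent is larger for all $L\ge2$, and we prove a matching lower bound at every depth.

Several of our tools are classical. The upper bound uses quadratically convergent changes of variables, as in Fer (1958) and Moser (1966). Lim et al. (2024) use a related Newton iteration to parallelize RNNs. The Borsuk–Ulam theorem is a standard source of lower bounds in nonlinear approximation (DeVore et al., 1989). At depth one, our obstruction is akin to the area obstruction of Clark & Cameron (1980) and to limits on nonadaptive information for differential equations (Kacewicz, 2017). The new ingredients are the use of a different time scale in each layer, and a recursion that builds continuous families of inputs which successive layers cannot distinguish.

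## 3 Problem formulation and prior results

**Inputs and targets.** For an integer $s\ge0$, let $\mathcal X_s$ be the set of $x\in C^s(\mathbb R,\mathbb R^d)$ that vanish for $t\le0$ and satisfy $|x^{(j)}_t|_\infty\le1$ for all $t$ and $0\le j\le s$. The case $s=0$ corresponds to the unit ball used by Li et al. (2021). The case $s=1$ corresponds to the bounded-derivative inputs of Anonymous.

A *target* is a family of functionals

$$H_t(x)=c^\top h_t,\qquad \dot h_t=f(h_t,x_t),\qquad h_t=0\in\mathbb R^n\ \text{ for }t\le0, \tag{2}$$

where $f$ is $C^\infty$, $f(0,0)=0$, and solutions exist for all time. A tanh RNN has $f(h,x)=\tanh(Wh+Ux)$.

**Definition 3.1 (Stable target).** A target is *stable* if there are $R_0,C,\gamma>0$ such that, for every $x\in\mathcal X_0$, the following hold.

1. $|h_t|\le R_0$ for all $t$.
2. If a $C^1$ curve $\tilde h$ on $[t-T,t]$ satisfies $|\tilde h|\le R_0+1$ and $|\dot{\tilde h}-f(\tilde h,x)|\le\eta$, then $|\tilde h_t-h_t|\le C(e^{-\gamma T}+\eta)$.

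**Stacked linear recurrences.** A *stack* of depth $L$ and width $m$ is a model

$$\dot z^k_t=A_kz^k_t+\varphi_k(x_t,z^1_t,\dots,z^{k-1}_t),\qquad z^k_0=0,\qquad k=1,\dots,L, \tag{3}$$

$$\widehat H_t(x)=\psi(x_t,z^1_t,\dots,z^L_t),$$

where each $z^k$ has real dimension at most $m$. Each layer sees the input and all lower layers.

**Definition 3.2 (General and standard stacks).** In a *general* stack, $A_k$ is any matrix, $\varphi_k$ and $\psi$ are any continuous maps, and all of them may also depend continuously on $t$.

In a *standard* stack there is no explicit dependence on $t$. Each $A_k$ is complex diagonal with eigenvalues in the open left half-plane, and $\varphi_k,\psi$ are Lipschitz and vanish at the origin.

The approximation error is

$$E_{L,s}(m)=\inf_{\widehat H}\ \sup_{t\ge0}\ \sup_{x\in\mathcal X_s}|H_t(x)-\widehat H_t(x)|,$$

where the infimum runs over general stacks of depth $L$ and width $m$. We write $E^\circ_{L,s}(m)$ for the infimum over standard stacks, so that $E_{L,s}\le E^\circ_{L,s}$. The width counts recurrent states only, and the pointwise maps are free.

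**Prior results.** The small-signal argument of Anonymous shows that a tanh RNN imitates a stable diagonal linear RNN arbitrarily well at the same width. We study the cost of the opposite replacement. Our proofs do not rely on earlier results about RNNs.

## 4 Main results

Section 4.1 shows what stacks can achieve, and Section 4.2 shows what they cannot. Section 4.3 verifies that the two bounds meet for tanh RNNs.

### 4.1 Approximation of nonlinear RNNs by stacked linear recurrences

**Theorem 4.1 (Approximation rate).** *For every stable target and all $L\ge1$, $s\ge0$ and $\epsilon>0$, there is a constant $C$ such that*

$$E^\circ_{L,s}(m)\le C\,m^{-r(L,s)+\epsilon}\qquad\text{for all }m\ge1.$$

The proof is in Appendices A.2–A.4. It rests on one property of a linear layer: with about $N$ states, it can remember its input at any chosen resolution $\tau$ over a window of length $N\tau$. We give layer $k$ the resolution $\tau_{k-1}$, where $\tau_k=N^{k-L}$. The window of each layer then covers one resolution cell of the next.

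After $k$ layers, the stack knows a change of variables that splits the target dynamics into two parts. The recent history of the first part is stored. The second part has size $\rho_k$, and only its present value is known. The next layer averages this second part and removes it to first order. This gives

$$\rho_0=\tau_0^s,\qquad \rho_{k+1}=\tau_k\rho_k^2,\qquad\text{so that}\qquad\rho_L=N^{-r(L,s)}. \tag{4}$$

**Remark 4.1.** A standard stack has bounded states, and small uniform changes of its pointwise maps change its output uniformly little. These maps may therefore be taken to be tanh networks with one hidden layer. We do not bound their size.

### 4.2 Inverse approximation by stacked linear recurrences

The input acts on the target through the vector fields

$$\mathcal G_0=\{f(\cdot,v)-f(\cdot,0):|v|_\infty\le1\},\qquad \mathcal G_s=\{\partial_xf(\cdot,0)v:|v|_\infty\le1\}\quad(s\ge1).$$

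**Definition 4.1 (Balanced brackets).** A *balanced bracket of height $0$* is an element of $\mathcal G_s$. One of height $k+1$ is a field

$$[g',g'']=Dg''\,g'-Dg'\,g'',$$

where $g'$ and $g''$ both have height $k$. A state $h_*$ is *reachable* if $h_*=h_{t_*}$ for some $t_*\ge0$ and some $x\in\mathcal X_s$ supported in $[0,t_*]$.

**Theorem 4.2 (Inverse approximation theorem).** *Suppose that $c^\top g(h_*)\ne0$ for some balanced bracket $g$ of height $L$ and some reachable $h_*$. Then there is $c_*>0$ such that*

$$E_{L,s}(m)\ge c_*\,m^{-r(L,s)}\qquad\text{for all }m\ge1.$$

*Hence, if $\liminf_m m^{r(L,s)}E_{L,s}(m)=0$, then $c^\top g$ vanishes on the reachable set for every balanced bracket $g$ of height $L$.*

The target need not be stable, and the error already occurs on a fixed bounded time interval.

The proof is in Appendices A.5–A.6. We build a continuous family of inputs that leaves the first $k$ layers in almost the same final state, while moving the target by an amount $a_k$ along a bracket of height $k$. When $O(m)$ such families are played in succession, layer $k+1$ responds additively to their parameters. The target also responds through their commutators. A Borsuk–Ulam argument gives a path of parameters along which layer $k+1$ is almost constant and the commutators add up. The new family has size $a_{k+1}\asymp m\,a_k^2$, which matches (4).

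### 4.3 Exact exponents for tanh RNNs

We say that a target *has exponent $r$* at $(L,s)$ if both $E_{L,s}(m)$ and $E^\circ_{L,s}(m)$ equal $m^{-r+o(1)}$.

**Theorem 4.3 (Exact exponents).** *Let $L\ge1$.*

1. *The single neuron $\dot h=\tanh(x-h)$, $H_t=h_t$, has exponent $(L-1)2^L+1$ at $(L,0)$.*
2. *Assume either $s=0$, or $s\ge1$ and $n,d\ge3$. Then the lower bound of Theorem 4.2 holds for almost every tanh RNN $(W,U,c)$. Moreover, for almost every $(D,S,U,c)$ with $D$ positive diagonal and $S$ symmetric negative definite, the RNN with $W=DS$ has exponent $r(L,s)$.*
3. *On $\mathcal X_1$, the single neuron satisfies $E_{L,1}(m)\ge c_*m^{-r(L,3)}$ for some $c_*>0$.*

The matrices $W=DS$ are the special Hurwitz matrices of Anonymous with a symmetric second factor.

A *gated diagonal stack* replaces $A_kz^k$ in (3) by $a_k(x,z^1,\dots,z^{k-1})\odot z^k$, with continuous real or complex gates $a_k$. This is the continuous-time form of the recurrence in Mamba (Gu & Dao, 2023).

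**Corollary 4.1 (Gating).** *For each $L$ there is $c_*>0$ such that every gated diagonal stack of depth $L$ and width $m$ has error at least $c_*m^{-r(2L,0)}$ for the single neuron on $\mathcal X_0$.*

**Corollary 4.2 (Depth hierarchy).** *For each $L$ there is a stable target with scalar input that is itself a stack of depth $L+1$ and width one, and that has exponent $r(L,0)$ at $(L,0)$.*

These results are proved in Appendices A.7–A.8.

## 5 Conclusion

Recurrent nonlinearity changes the speed of approximation, even for targets with short memory. At each fixed depth, removing it costs polynomially many states, with the exponent given by (1).

Our bounds differ by a factor $m^\epsilon$, and their constants depend on $L$. They concern continuous time and the number of states, and do not address conditioning or training. The exact exponents for gated stacks, and for a single neuron with differentiable inputs, remain open.

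## References

Anonymous. The effects of nonlinearity on approximation capacity of recurrent neural networks. Manuscript under double-blind review.

S. Boyd and L. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.*, 32, 1985.

J. M. C. Clark and R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer, 1980.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

F. Fer. Résolution de l'équation matricielle $\dot U=pU$ par produit infini d'exponentielles matricielles. *Bull. Cl. Sci. Acad. Roy. Belg.*, 44, 1958.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

A. Gu, K. Goel, and C. Ré. Efficiently modeling long sequences with structured state spaces. In *ICLR*, 2022.

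G. Heo, T. Ngotiaoco, K. Irie, S. J. Gershman, and B. L. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573, 2026.

B. Kacewicz. Asymptotically tight worst case complexity bounds for initial-value problems with nonadaptive information. arXiv:1709.09951, 2017.

A. J. Krener. A decomposition theory for differentiable systems. *SIAM J. Control Optim.*, 15, 1977.

Z. Li, J. Han, W. E, and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. In *ICLR*, 2021.

Z. Li, J. Han, W. E, and Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. *JMLR*, 23, 2022.

Y. H. Lim, Q. Zhu, J. Selfridge, and M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. In *ICLR*, 2024.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

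E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. In *ICML*, 2024.

W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

J. Moser. A rapidly convergent iteration method and non-linear partial differential equations. *Ann. Scuola Norm. Sup. Pisa*, 20, 1966.

A. Orvieto, S. De, C. Gulcehre, R. Pascanu, and S. L. Smith. Universality of linear recurrences followed by non-linear projections. In *ICML*, 2024.

S. Wang and B. Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. In *NeurIPS*, 2023.

S. Wang, Z. Li, and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. In *ICLR*, 2024.

N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

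## A Theoretical results and proofs

### A.1 Conventions

In both main proofs, only a bounded set of target states matters. We multiply $f$ by a cutoff in $h$ that equals one near this set, and extend the result periodically with a large period.

Let $\mathcal V$ be the space of smooth periodic maps $\mathbb R^n\to\mathbb R^n$, and let $\|\cdot\|_\ell$ be the $C^\ell$ norm. For $V\in\mathcal V$, we write $V=O(a)$ if $\|V\|_\ell\le C_\ell a$ **for every $\ell$**. The constants never depend on the width, the time scales, the input, the time or the model.

We use three standard facts. The first two follow from the chain rule and Gronwall's inequality, and the third from integration by parts.

- **(F1)** The flow of an $O(1)$ field over a time $\tau\le1$ is $\mathrm{id}+O(\tau)$. A composition of $N$ maps $\mathrm{id}+O(\tau)$ with $N\tau\le1$ is $\mathrm{id}+O(N\tau)$. For small $\tau$, a map $\mathrm{id}+O(\tau)$ has an inverse of the same form.
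- **(F2)** On these bounded families, flows, compositions, inverses, products and spatial derivatives are Lipschitz in their data, from $C^{\ell+1}$ to $C^\ell$.
- **(F3)** If $V=O(1)$, the part of its Fourier series above frequency $K$ is $O(K^{-p})$ for every $p$.

### A.2 Two changes of variables

All time-dependent fields are continuous in $t$. Diffeomorphisms $\Gamma_t$ *carry* $X$ to $\tilde X$ if

$$\partial_t\Gamma+D\Gamma\,X=\tilde X\circ\Gamma.$$

They then map trajectories of $X$ to trajectories of $\tilde X$. A field $B$ is *$\tau$-smooth* if $\partial_t^jB=O(\tau^{-j})$ for every $j\ge0$.

Fix a smooth $\kappa\ge0$ supported in $(0,1)$ with integral one. Put $\kappa_\tau(u)=\tau^{-1}\kappa(u/\tau)$ and $K_\tau(u)=\int_u^\infty\kappa_\tau$. In this subsection $\tau$ is small and $\rho\le1$.

**Lemma A.1 (Smoothing).** *Let $B=O(1)$ and $R=O(\rho)$, and let $\Phi_{v\leftarrow t}$ be the flow of $B$ from time $t$ to time $v$. Define*

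$$\Gamma_t=\int\kappa_\tau(u)\Phi_{t-u\leftarrow t}\,du,$$

$$\tilde B_t=\Big(\int\kappa'_\tau(u)\Phi_{t-u\leftarrow t}\,du\Big)\circ\Gamma_t^{-1},\qquad \tilde R_t=(D\Gamma_t\,R_t)\circ\Gamma_t^{-1}.$$

*Then $\Gamma=\mathrm{id}+O(\tau)$ carries $B+R$ to $\tilde B+\tilde R$. The field $\tilde B$ is $\tau$-smooth, and $\tilde R=O(\rho)$.*

*Proof.* The bounds on $\Gamma$ and $\tilde R$ follow from (F1). Along a trajectory $h$ of $B$ we have $\Gamma_t(h_t)=(\kappa_\tau*h)_t$, whose derivative is $(\kappa_\tau'*h)_t$. Thus $\Gamma$ carries $B$ to $\tilde B$, and hence $B+R$ to $\tilde B+\tilde R$.

Fix $t_0$. For $|t-t_0|\le\tau$ put

$$M_t=\Gamma_t\circ\Phi_{t\leftarrow t_0}=\mathrm{id}+\int\kappa_\tau(t-v)(\Phi_{v\leftarrow t_0}-\mathrm{id})\,dv.$$

Then $\partial_t^j(M_t-\mathrm{id})=O(\tau^{1-j})$ and $\tilde B_t=\dot M_t\circ M_t^{-1}$. In the variables $(t/\tau,h)$, all derivatives of $\dot M_t$ and of $M_t^{-1}-\mathrm{id}$ are bounded. So $\tilde B$ is $\tau$-smooth. □

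**Lemma A.2 (Quadratic step).** *Let $\tilde B$ be $\tau$-smooth with flow $\Phi$, and let $\tilde R=O(\rho)$. Put $\Pi_{t,u}V=(D\Phi_{t\leftarrow t-u}\,V)\circ\Phi_{t-u\leftarrow t}$ and*

$$Y_t=\int_0^\tau K_\tau(u)\,\Pi_{t,u}\tilde R_{t-u}\,du,\qquad \bar R_t=\int_0^\tau\kappa_\tau(u)\,\Pi_{t,u}\tilde R_{t-u}\,du.$$

*Then $Y=O(\tau\rho)$ and $\bar R=O(\rho)$. The map $\mathrm{id}-Y$ carries $\tilde B+\tilde R$ to $(\tilde B+\bar R)+R^+$, where $R^+=O(\tau\rho^2)$ is given by*

$$R^+\circ(\mathrm{id}-Y)=\big[\tilde B-D\tilde B\,Y-\tilde B\circ(\mathrm{id}-Y)\big]+\big[\bar R-\bar R\circ(\mathrm{id}-Y)\big]-DY\,\tilde R. \tag{5}$$

*Proof.* The bounds on $Y$ and $\bar R$ follow from (F1). For fixed $v$, the transported field $V_t=\Pi_{t,t-v}V$ satisfies $\partial_tV_t+DV_t\,\tilde B-D\tilde B\,V_t=0$. Substitute $v=t-u$ in the integral defining $Y$. Since $K_\tau(0)=1$ and $K'_\tau=-\kappa_\tau$, we get

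$$\partial_tY+DY\,\tilde B-D\tilde B\,Y=\tilde R-\bar R.$$

Therefore

$$-\partial_tY+(I-DY)(\tilde B+\tilde R)=\tilde B-D\tilde B\,Y+\bar R-DY\,\tilde R,$$

which gives (5). By Taylor's formula, the three terms in (5) are $O(\tau^2\rho^2)$, $O(\tau\rho^2)$ and $O(\tau\rho^2)$. □

### A.3 What a linear layer remembers

Fix $\epsilon\in(0,1)$ and let $N\to\infty$. A *run* is a pair $(x,t)\in\mathcal X_s\times\mathbb R$. For a standard stack of depth $k$, put $Z=(x_t,z^1_t,\dots,z^k_t)$, with $Z=0$ when $t\le0$. In this subsection and the next, a prime refers to a second run.

A family $(V_i)$ of real functions of the run, which may depend on $N$, is **known at depth $k$** if the following holds. For every $p$ there is $C$ such that, for all large $N$, there are a standard stack of depth $k$ and width at most $CN^{1+(n+3)\epsilon}$, and a number $\Lambda$, with

$$\sup_i|V_i-V_i'|\le\Lambda|Z-Z'|+CN^{-p}\qquad\text{for all pairs of runs}. \tag{6}$$

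The number $\Lambda$ may depend on $N$. For a $\mathcal V$-valued family, we require this separately for each norm $\|\cdot\|_\ell$. A map $\mathrm{id}+V$ is known if $V$ is.

Stacks can be placed side by side. So anything obtained from finitely many known quantities by the operations in (F2) is known. Fixed powers of $N$ in the Lipschitz constants do no harm, because $p$ is arbitrary.

We also use the extension formula of McShane (1934). If $V$ is bounded and $|V-V'|\le\Lambda|Z-Z'|+\eta$ for all pairs of runs, then

$$\varphi(Z):=\inf_{\text{second runs}}\big(V'+\Lambda|Z-Z'|\big) \tag{7}$$

is Lipschitz and satisfies $|\varphi(Z)-V|\le\eta$ on every run.

For $N^{-L}\le\tau\le N^{-1}$, set

$$\sigma=\tau N^{-\epsilon},\qquad T=N\tau\log^2N.$$

A family of kernels $K\in C^\infty[0,\infty)$ is *admissible on $[0,P]$* if its members are supported there and $|K^{(j)}|\le C_j\sigma^{-j}$ for all $j\ge0$, uniformly over the family and over $N$. We say that the *averages of a field $Q$ on $[0,P]$ are known* if, for every admissible family, the numbers

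$$\int_0^\infty K(u)\,q_{t-u}\,du$$

are known. Here $q$ ranges over the $O(N^{n\epsilon})$ real Fourier coefficients of $Q$ with spatial frequency at most $N^\epsilon$.

**Lemma A.3 (One layer).** *If $Q_t=O(1)$ is known at depth $k-1$, then its averages on $[0,4T]$ are known at depth $k$.*

*Proof.* Fix $p\ge1$ and put $P=4T$. For each coefficient $q$, formula (7) gives a Lipschitz function $\varphi$ of the input and the first $k-1$ layers with $|\varphi(Z_t)-q_t|\le CN^{-p}$. Put $w_t=\varphi(Z_t)-\varphi(0)$. This signal is bounded by a constant and vanishes for $t\le0$.

In layer $k$ use the channels

$$\dot z_j=(-\lambda+\mathrm i\omega_j)z_j+w_t,\qquad \lambda=\frac{p\log N}{P},\qquad\omega_j=\frac{2\pi j}{P},\qquad |j|\le j_*=\Big\lceil\frac{N^\epsilon P}{\sigma}\Big\rceil.$$

Over all $q$, there are $O(N^{1+(n+2)\epsilon}\log^2N)$ channels. Their values are

$$z_j=\int_0^\infty e^{(-\lambda+\mathrm i\omega_j)u}w_{t-u}\,du.$$

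Let $K$ be admissible and let $J$ be a large integer. Extend $K$ to a $C^J$ function supported in $[-\sigma,P]$, using its Taylor polynomial at $0$ times a cutoff. The derivative bounds up to order $J$ persist. Define the $P$-periodic function

$$F(u)=\sum_{\nu\in\mathbb Z}e^{\lambda(u-\nu P)}K(u-\nu P)=\sum_{j\in\mathbb Z}c_je^{\mathrm i\omega_ju}.$$

For $u>0$,

$$e^{-\lambda u}F(u)=K(u)+\sum_{\nu\ge1}N^{-p\nu}K(u-\nu P),$$

and the last sum has $L^1$ norm at most $CPN^{-p}$.

For large $N$ we have $\lambda\sigma\le1$, so integration by parts gives $|c_j|\le CN^p\min\{1,(\sigma|\omega_j|)^{-J}\}$. If $J$ is large enough, then

$$\sum_{|j|>j_*}|c_j|\le Cj_*N^{p-\epsilon J}\le N^{-p}.$$

Since $1/\lambda\le P$, we conclude that

$$\Big|\int_0^\infty K(u)w_{t-u}\,du-\sum_{|j|\le j_*}c_jz_j\Big|\le CPN^{-p}.$$

Subtract this approximation for two runs. The $c_j$ are bounded uniformly over the family, and $w-w'$ differs from $q-q'$ by at most $CN^{-p}$. Since $P\le4\log^2N$ and $p$ is arbitrary, (6) follows. □

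**Lemma A.4 (Computing the quadratic step).** *In Lemma A.2, suppose that the averages of $\tilde B$ and $\tilde R$ on $[0,3T]$ are known at depth $k$. Then $(\tilde B_{t-v})_{0\le v\le2T}$, $(\bar R_{t-v})_{0\le v\le T}$ and $Y_t$ are known at depth $k$.*

*Proof.* By (F3), we may discard spatial frequencies above $N^\epsilon$ in $\tilde B$ and $\tilde R$.

Take a smooth $\chi$ supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,J$. Since $\tilde B$ is $\tau$-smooth,

$$\sigma^{-1}\int\chi\Big(\frac{u-v}{\sigma}\Big)\tilde B_{t-u}\,du=\tilde B_{t-v}+O(N^{-\epsilon J}).$$

The kernels $\chi((\cdot-v)/\sigma)$ are admissible and $J$ is arbitrary. So the history of $\tilde B$ is known.

Next compare

$$\bar R_{t-v}=\int\kappa_\tau(u-v)\,\Pi_{t-v,u-v}\tilde R_{t-u}\,du$$

in two runs, and write $\Pi\tilde R-\Pi'\tilde R'=(\Pi-\Pi')\tilde R'+\Pi(\tilde R-\tilde R')$. By (F2), the first term is controlled by the difference of the histories of $\tilde B$, which are known.

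In the second term, expand $\tilde R-\tilde R'$ in the real Fourier basis $(e_\xi)$. A spatial derivative $\partial^\alpha$ of the integral at a point $h$ is then a sum of averages of $\tilde R-\tilde R'$. Their kernels are the components of

$$u\mapsto\kappa_\tau(u-v)\,\partial^\alpha(\Pi_{t-v,u-v}e_\xi)(h).$$

Because $\tilde B$ is $\tau$-smooth and $|\xi|\le N^\epsilon$, the $j$-th derivative of such a kernel is at most $C_j\tau^{-1}N^{\epsilon|\alpha|}\sigma^{-j}$. After division by a fixed power of $N$, these kernels, taken over all runs and all $v,h,\xi$, form one admissible family. This proves the claim for $\bar R$.

For $Y_t$, take $v=0$ and replace $\kappa_\tau$ by $K_\tau$. □

### A.4 Proof of Theorem 4.1

Choose the cutoff of Appendix A.1 to equal one on $|h|\le R_0+1$. Put $X_t=f(\cdot,x_t)$, $\tau_k=N^{k-L}$ and $T_k=\tau_k\log^2N$, and define $\rho_k$ by the recursion in (4). Then

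$$-\log_N\rho_L=sL2^L+\sum_{j=1}^Lj2^{j-1}=r(L,s).$$

**Claim.** For $1\le k\le L$ there is a map $\Xi^k=\mathrm{id}+O(\tau_{k-1})$ carrying $X$ to $B^k+R^k$, with $B^k=O(1)$ and $R^k=O(\rho_k)$. Moreover, $\Xi_t^k$, $R^k_t$ and $(B^k_{t-v})_{0\le v\le T_k}$ are known at depth $k$.

At stage $k$ we use $\tau=\tau_{k-1}$, so that $T=T_k$. We first produce a $\tau$-smooth field $\tilde B$ and a field $\tilde R=O(\rho_{k-1})$.

*The case $k=1$.* Take $\chi$ as in Lemma A.4 with $J=s$, and put $\chi_\tau=\tau^{-1}\chi(\cdot/\tau)$. Let $\tilde B=\chi_\tau*X$ and $\tilde R=X-\tilde B$. Then $\tilde B$ is $\tau$-smooth, and $\tilde R=O(\tau^s)$ because $\partial_t^sX=O(1)$.

The field $X_t$ is Lipschitz in $x_t$, so it is known at depth $0$. If $K$ is admissible on $[0,3T]$ and is extended by zero, then $K*\chi_\tau$ is admissible on $[0,4T]$. By Lemma A.3, the averages of $\tilde B$ and $\tilde R$ on $[0,3T]$ are known at depth $1$. By Lemma A.4, so is $\tilde R_t=X_t-\tilde B_t$.

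*The case $k\ge2$.* Apply Lemma A.1 to $B^{k-1}$ and $R^{k-1}$. Its formulas involve only $R^{k-1}_t$ and the history of $B^{k-1}$ over a time $\tau\le T_{k-1}$. Hence $\Gamma_t$, $\tilde B_t$ and $\tilde R_t$ are known at depth $k-1$. By Lemma A.3, the averages of $\tilde B$ and $\tilde R$ are known at depth $k$.

In both cases, apply Lemma A.2 and set $B^k=\tilde B+\bar R$ and $R^k=R^+$. Put $\Xi^1=\mathrm{id}-Y$, and $\Xi^k=(\mathrm{id}-Y)\circ\Gamma\circ\Xi^{k-1}$ for $k\ge2$. Lemma A.4 and formula (5) show that the required quantities are known at depth $k$. This proves the claim.

*The readout.* Take $k=L$ and drop the superscripts. Consider two runs, and shift their time axes so that both end at time $t$. On $[t-T_L,t]$ define

$$\tilde h_v=\Xi_v^{-1}\big(\Xi'_v(h'_v)\big).$$

This curve lies within $C/N$ of $h'$, so $|\tilde h|\le R_0+1$ for large $N$. The curve $\Xi'_v(h'_v)$ is a trajectory of $B'+R'$, while $\Xi^{-1}$ carries $B+R$ to $X$. Consequently

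$$|\dot{\tilde h}_v-X_v(\tilde h_v)|\le C\|B_v+R_v-B'_v-R'_v\|_0\le\Lambda|Z-Z'|+C\rho_L.$$

Since $\Xi_t$ is known, we also have

$$|\tilde h_t-h'_t|\le C\|\Xi_t-\Xi'_t\|_0\le\Lambda|Z-Z'|+C\rho_L.$$

For large $N$, $e^{-\gamma T_L}=e^{-\gamma\log^2N}\le\rho_L$. Stability therefore gives, after enlarging $\Lambda$ and $C$,

$$|c^\top h_t-c^\top h'_t|\le\Lambda|Z-Z'|+C\rho_L.$$

Formula (7) provides a Lipschitz readout $\psi$ with error at most $C\rho_L$. The zero input shows that $|\psi(0)|\le C\rho_L$, so we may subtract $\psi(0)$. We have obtained a standard stack with error $O(N^{-r(L,s)})$ and width $O(N^{1+(n+3)\epsilon})$. Since $\epsilon$ is arbitrary, the theorem follows. □

### A.5 A Borsuk–Ulam lemma with paths

The recursion needs two antipodal points joined by a path on which a given map is almost constant. The covering argument below is standard in dimension theory.

**Lemma A.5.** *Let $F:[-1,1]^M\to\mathbb R^\nu$ be continuous, with $M>2\nu+2$, and let $\delta>0$. There is a point $u^*$ with at most $2\nu+2$ coordinates in $(-1,1)$, and a path in the cube from $-u^*$ to $u^*$ whose image under $F$ has diameter at most $\delta$.*

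*Proof.* Take a grid of open cubes of diameter $\delta$ in $\mathbb R^\nu$. For $j=0,\dots,\nu$, shift it in every coordinate by $j/(\nu+1)$ times the side length. Each coordinate of a point lies on a wall of at most one grid. Hence the open cubes of these $\nu+1$ grids cover $\mathbb R^\nu$.

The connected components of their preimages under $F$ are relatively open and path connected. Choose finitely many components $V_{j,i}$ that cover $[-1,1]^M$, where $j$ records the grid and $i$ is a positive integer. For fixed $j$ they are disjoint. Let $\chi_{j,i}\ge0$ be continuous and positive exactly on $V_{j,i}$. Put

$$G=\Big(\sum_i\chi_{j,i},\ \sum_i i\,\chi_{j,i}\Big)_{j=0}^\nu:[-1,1]^M\to\mathbb R^{2\nu+2}.$$

If $G(u)=G(u')$, then $u$ and $u'$ lie in a common $V_{j,i}$. Indeed, the first sum is positive for some $j$, and the ratio of the two sums then identifies $i$.

The $(2\nu+2)$-skeleton of the cube is symmetric and $(2\nu+1)$-connected. It therefore receives an odd continuous map from $S^{2\nu+2}$, built one hemisphere at a time (Matoušek, 2003, Section 5.3). By the Borsuk–Ulam theorem, $G(u^*)=G(-u^*)$ for some $u^*$ in this skeleton. Join $-u^*$ to $u^*$ inside their common $V_{j,i}$. □

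### A.6 Proof of Theorem 4.2

Choose the cutoff of Appendix A.1 to equal one near $h_*$. Fix a general stack of width $m$. By variation of constants, we may absorb each $A_k$ into the time dependence of the pointwise maps. So we assume $A_k=0$. The increment of layer $k+1$ over an interval then depends only on the input and on layers $1,\dots,k$.

On a bounded time interval, with starting states in a bounded set, all layers stay in a compact set. The maps $\varphi_k$ are uniformly continuous there. Induction over the layers gives the following property.

**(C)** The trajectories of layers $1,\dots,k$, and the increment of layer $k+1$, are uniformly continuous functions of the input (in the supremum norm) and of the starting values of layers $1,\dots,k$.

**Probes.** A *probe of length $\tau$* is a family $(x^\theta)_{\theta\in[-1,1]}$ in $\mathcal X_s$, supported in $[0,\tau]$ and continuous in $\theta$ in the supremum norm. Playing such inputs in succession gives an input in $\mathcal X_s$.

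Let $\Phi^\theta$ be the flow of the target over $[0,\tau]$ under $x^\theta$. The probe has *size $a$ and direction $g$* if

$$\Phi^\theta-\Phi^0=a\big(\alpha(\theta)g+O(\tau)\big), \tag{8}$$

where $\alpha:[-1,1]\to[-1,1]$ is continuous and $\alpha(\pm1)=\pm1$.

Every $g\in\mathcal G_s$ is the direction of probes of every length $\tau\le1$ and size $c_0\tau^{s+1}$.

- For $s=0$, take $x^\theta_t=v\min\{1,\tau^{-2}\operatorname{dist}(t,\mathbb R\setminus[0,(1+\theta)\tau/2])\}$. Since $\Phi^\theta=\mathrm{id}+\int_0^\tau f(\cdot,x^\theta_t)\,dt+O(\tau^2)$, equation (8) holds with $c_0=1/2$ and $\alpha(\theta)=\theta$.
- For $s\ge1$, take $x^\theta_t=\theta\tau^sb(t/\tau)v$. Here $b\ge0$ is a nonzero smooth bump in $(0,1)$ with $C^s$ norm at most one. Variation of constants gives (8) with $c_0=\int b$ and $\alpha(\theta)=\theta$.

Let $\tau_L\in[1/m,1]$ and set

$$\nu=(1+n3^n)m,\qquad M=8\nu+8,\qquad \tau_k=\tau_L(3M)^{k-L},$$

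$$a_0=c_0\tau_0^{s+1},\qquad a_{k+1}=\tfrac12Ma_k^2.$$

**Proposition A.1.** *Let $g$ be a balanced bracket of height $k\le L$. For every starting time, every starting state of the stack and every $\delta>0$, there is a probe of length $\tau_k$, size $a_k$ and direction $g$ with the following property. When it is played from that time and state, the final value of each of the layers $1,\dots,k$ varies by at most $\delta$ with $\theta$. The constants in (8) depend only on $f$, $L$, $s$ and the bracket expression for $g$.*

*Proof.* The case $k=0$ was treated above. Let $g=[g',g'']$ have height $k+1$, and write $\tau=\tau_k$ and $a=a_k$.

Divide the interval into $M$ blocks, each made of three steps of length $\tau$. Assign the directions $g',g'',g'$ to the three steps of every block. From left to right, choose on each step a probe from the induction hypothesis. Use tolerance $\delta'$, and use as starting state the one reached when all earlier parameters are zero.

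For $u,w\in[-1,1]^M$, give the steps of block $b$ the parameters $(w_b,u_b,-w_b)$. Let $\Psi(u,w)$ be the total flow of the target, and let $z(u,w)$ be the final value of layer $k+1$.

*Step 1: the stack responds additively.* Apply (C) once for each step. At every step boundary, layers $1,\dots,k$ are within $o(1)$ of their values for zero parameters. Here $o(1)\to0$ as $\delta'\to0$, uniformly in the parameters and in the chosen probes.

By (C) again, the increment of layer $k+1$ over a step depends, up to $o(1)$, only on the parameter of that step. Hence

$$z(u,w)=z(u,0)+z(0,w)-z(0,0)+o(1). \tag{9}$$

Fix $\delta'$ so that the error in (9) and the deviations of the lower layers are at most $\delta/8$.

*Step 2: the target responds through the bracket.* Let $\alpha_b$ be the function in (8) for the middle step of block $b$. We claim that, for $w\in\{\pm1\}^M$,

$$\Psi(u,w)-\Psi(u,0)-\Psi(0,w)+\Psi(0,0)=a^2\sum_bw_b\alpha_b(u_b)\,g+O(Ma^2\tau_{k+1}). \tag{10}$$

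In block $b$, write the three step flows as $\Phi_i^0+e_i$, where

$$e_1=a(w_bg'+O(\tau)),\qquad e_2=a(\alpha_b(u_b)g''+O(\tau)),\qquad e_3=a(-w_bg'+O(\tau)).$$

For $\lambda,\mu\in[0,1]$ put

$$G_b=(\Phi_3^0+\mu e_3)\circ(\Phi^0_2+\lambda e_2)\circ(\Phi_1^0+\mu e_1).$$

Each factor is a convex combination of two flows, so it is $\mathrm{id}+O(\tau)$. The chain rule gives

$$\partial_\lambda G_b=O(a),\qquad\partial_\mu G_b=e_1+e_3+O(a\tau)=O(a\tau),$$

$$\partial_\lambda\partial_\mu G_b=De_2\,e_1+De_3\,e_2+O(a^2\tau)=a^2\big(w_b\alpha_b(u_b)g+O(\tau)\big).$$

Now apply $\partial_\lambda\partial_\mu$ to $G_M\circ\dots\circ G_1$. By (F1), all partial compositions are $\mathrm{id}+O(\tau_{k+1})$. The term containing $\partial_\lambda\partial_\mu G_b$ therefore equals $a^2(w_b\alpha_b(u_b)g+O(\tau_{k+1}))$.

The remaining terms contribute $O(a\cdot a\tau)$ for each ordered pair of blocks. Their total is $O(M^2a^2\tau)=O(Ma^2\tau_{k+1})$. Integrating over $(\lambda,\mu)\in[0,1]^2$ proves (10).

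*Step 3: choice of the path.* Let $F(u)$ consist of $z(u,0)$ and the real Fourier coefficients of $\Psi(u,0)-\mathrm{id}$ with frequencies $|\xi|_\infty\le m^{1/n}$. This is a continuous map with at most $\nu$ coordinates. Lemma A.5 gives a point $u^*$ and a path $u(\theta)$ from $-u^*$ to $u^*$ on which $F$ varies by at most $\min\{\delta/2,e^{-m}\}$.

Let $w_b$ be the sign of $u_b^*$, with $w_b=1$ if $u_b^*=0$. Put

$$\beta(\theta)=\frac2M\sum_bw_b\,\alpha_b(u_b(\theta)).$$

At $u^*$, all but at most $2\nu+2=M/4$ of the summands equal one, and the others are at least $-1$. So $\beta\ge1$ there. Likewise $\beta\le-1$ at $-u^*$. After restricting and reparametrizing the path, we may assume that $|\beta|\le1$, $\beta(\pm1)=\pm1$ and $\beta(0)=0$.

The new probe is the family of inputs with parameters $(u(\theta),w)$. By Step 1, the final value of each of the layers $1,\dots,k+1$ varies by at most $\delta$. By (10),

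$$\Psi(u(\theta),w)-\Psi(u(0),w)=\big[\Psi(u(\theta),0)-\Psi(u(0),0)\big]+a_{k+1}\big(\beta(\theta)g+O(\tau_{k+1})\big).$$

The term in square brackets is $O(1)$, and its Fourier coefficients up to frequency $m^{1/n}$ are at most $e^{-m}$. By (F3), it is $O(m^{-p})$ for every $p$. Since $\tau_L\ge1/m$, the product $a_{k+1}\tau_{k+1}$ is at least a constant times a fixed negative power of $m$. The bracketed term is therefore absorbed in the error, and (8) holds. □

*Completion of the proof of Theorem 4.2.* Let $\gamma_*=|c^\top g(h_*)|$. Choose $\tau_L$ small and independent of $m$, so that two conditions hold. Trajectories from $h_*$ stay for a time $\tau_L$ in the region where the cutoff equals one. In addition, for the probes of height $L$, the $O(\tau_L)$ term in (8) contributes at most $\gamma_*/2$ after applying $c^\top$.

For $m\ge1/\tau_L$, play the input that reaches $h_*$, followed by the probe of Proposition A.1. At the final time, the target outputs for $\theta=1$ and $\theta=-1$ differ by at least $\gamma_*a_L$.

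Both inputs vanish at that time, and the two values of each layer differ by at most $\delta$. The readout is uniformly continuous on the relevant compact set. Letting $\delta\to0$ shows that the stack has error at least $\gamma_*a_L/2$. Finally,

$$a_L=(M/2)^{2^L-1}a_0^{2^L}\asymp m^{2^L-1-(s+1)L2^L}=m^{-r(L,s)}.$$

Smaller values of $m$ are covered by the monotonicity of $E_{L,s}$. □

### A.7 Proof of Theorem 4.3

**Lemma A.6.** *A tanh RNN with $W=DS$, where $D$ is positive diagonal and $S$ is symmetric negative definite, is stable.*

*Proof.* Put $V(h)=-\frac12h^\top Sh$ and $p=Sh$. Along a trajectory,

$$\dot V=-\sum_ip_i\tanh\big(D_{ii}p_i+(Ux)_i\big)\le C-\tfrac12|p|_1.$$

So trajectories are uniformly bounded.

Let $e=\tilde h-h$, with $\tilde h$ as in Definition 3.1. On the relevant bounded set, $f(\tilde h,x)-f(h,x)=\Delta DSe$, where $\Delta$ is diagonal with entries bounded below by a positive constant. Hence

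$$\frac d{dt}V(e)\le-c_1|Se|^2+\eta|Se|\le-c_2V(e)+C\eta^2$$

for some $c_1,c_2>0$. Gronwall's inequality completes the proof. □

**Lemma A.7.** *Three linearly independent analytic vector fields on $\mathbb R$ generate a nonzero balanced bracket of every height.*

*Proof.* Their span has a basis with distinct orders of vanishing $p_1<p_2<p_3$ at the origin. The pairwise brackets of this basis vanish to the distinct orders $p_i+p_j-1$, so they are linearly independent. They span the same space as the pairwise brackets of the original fields. The latter are therefore independent too, and we iterate. □

*Part 1.* The neuron is stable by Lemma A.6. For three distinct nonzero values of $v$, the fields $\tanh(v-h)+\tanh h$ are linearly independent, because they have poles at the distinct points $v+\mathrm i\pi/2$. Lemma A.7 gives a nonzero analytic bracket $g$ of height $L$.

A nonnegative bump input drives $h$ to a positive value. Scaling this input shows that the reachable set contains an interval, on which $g$ cannot vanish identically. Theorems 4.1 and 4.2 now apply.

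*Part 2.* Fix an input, a time $t_*$, and a bracket expression together with the vectors $v$ at its leaves. Then $c^\top g(h_{t_*})$ is real analytic in $(W,U,c)$. It is also real analytic in $(D,S,U,c)$, where $D$ ranges over all diagonal matrices and $S$ over all symmetric matrices. A nonzero analytic function vanishes only on a null set, so one example where it is nonzero suffices.

For $s=0$, take $D=I$, $S=-I$, $U=e_1e_1^\top$ and $c=e_1$, where $e_i$ now denotes a coordinate vector. This reduces to Part 1.

For $s\ge1$, take

$$c=e_1+e_2+e_3,\qquad S=-cc^\top,\qquad D=\operatorname{diag}(1,\dots,n),\qquad U=\sum_{i\le3}e_ie_i^\top.$$

Then $y=c^\top h$ obeys the scalar equation $\dot y=\sum_{i=1}^3\tanh(x_i-iy)$, and the map $h\mapsto y$ sends brackets to the corresponding brackets of this equation. Its generators $\operatorname{sech}^2(iy)$, $i=1,2,3$, have different decay rates and are therefore linearly independent. As in Part 1, some bracket of height $L$ is nonzero at a reachable point.

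Theorem 4.2 gives the lower bounds. Lemma A.6 and Theorem 4.1 give the matching upper bound.

*Part 3.* Put $f_l=\partial_x^lf(\cdot,0)/l!$ for $l=1,2,3$. These fields have poles of different orders, so they are linearly independent. We construct probes in $\mathcal X_1$ of size $c_0\tau^4$ in each of these directions.

Let $x_t=\tau b(t/\tau)$, where $b$ is smooth, supported in $(0,1)$, and has $C^1$ norm less than one. Define the six moments

$$\mu_{il}=\int_0^1u^ib(u)^l\,du,\qquad i\ge0,\quad l\ge1,\quad i+l\le3.$$

Two iterations of variation of constants give the expansion of the flow

$$\Phi=\Phi_{x=0}+\sum_{i,l}\tau^{1+i+l}\mu_{il}F_{il}+\tau^4\mu_{01}^2F_*+O(\tau^5).$$

Here $F_{il},F_*=O(1)$ do not depend on $b$, and $F_{0l}=f_l+O(\tau)$.

At a nonzero bump $b$, the differentials of the moments are represented by multiples of $1,u,u^2,b,ub,b^2$. These functions are linearly independent. Indeed, in a linear relation the polynomial part vanishes, because $b=0$ on an interval. What remains gives $c_1+c_2u+c_3b=0$ on a component of $\{b\ne0\}$. Its two endpoints force $c_1=c_2=0$, and then $c_3=0$.

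By the inverse function theorem, for small $c_0$ we can perturb $b$ continuously in $\theta$ so that $\mu_{0l}$ changes by $c_0\theta\tau^{3-l}$ and the other five moments stay fixed. Then

$$\Phi^\theta-\Phi^0=c_0\tau^4\big(\theta f_l+O(\tau)\big).$$

The induction in Appendix A.6 uses its height-zero fields only through such probes. Running it with $a_0=c_0\tau_0^4$, and applying Lemma A.7 as in Part 1, gives the exponent $r(L,3)$. □

### A.8 Proofs of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* The solution of $\dot z=a\odot z+\varphi$, $z_0=0$, is $z=e^{\zeta}\odot w$, where

$$\dot\zeta=a,\qquad\dot w=e^{-\zeta}\odot\varphi,\qquad\zeta_0=w_0=0.$$

So one gated layer is realized by two layers of a general stack of the same width. (The same factor of two appears in the derived-length bound of Heo et al., 2026.) Apply Theorem 4.2 at depth $2L$, using the bracket from Part 1 of Theorem 4.3. □

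*Proof of Corollary 4.2.* Call a field on $\mathbb R^{L+1}$ *triangular of index $j$* if it equals $p(h_1,\dots,h_{j-1})e_j$ for a polynomial $p$. If $j\ge2$ and $P(h_1,\dots,h_{j-1})$ satisfies $\partial_{j-1}P=p$, then $pe_j=[e_{j-1},Pe_j]$. By induction on $k$, every triangular field of index at least $k+1$ is a balanced bracket of height $k$ with triangular leaves.

In particular, $e_{L+1}$ is such a bracket of height $L$, with leaves $g_1,\dots,g_{2^L}$. Choose distinct $v_i\in(0,1]$ and polynomials $\chi_i$ with $\chi_i(0)=0$ and $\chi_i(v_j)=\delta_{ij}$. Set

$$f(h,x)=-h+\sum_i\chi_i(x)g_i(h),\qquad c=e_{L+1}.$$

This target is a stack of depth $L+1$ and width one. Its coordinates are bounded, by induction on their index. On bounded sets, the coordinates of $\Delta=\tilde h-h$ satisfy

$$|\dot\Delta_j+\Delta_j|\le C\sum_{i<j}|\Delta_i|+\eta.$$

A second induction shows that the target is stable, with $\gamma=1/2$.

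Finally, $f(\cdot,v_i)-f(\cdot,0)=g_i$. So Theorem 4.2 applies with $g=e_{L+1}$ and $h_*=0$, and Theorem 4.1 gives the matching upper bound. □
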